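\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\nuc}{\mathrm{nuc}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Uniform stability of generalized inverses on Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a Hilbert space, the Moore--Penrose inverse is a Lipschitz function of the operator as
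long as its norm stays bounded. On a Banach space, a generalized inverse $A^{(2)}_{T,S}$
depends on a choice of complements $T$ and $S$, and we ask whether any rule for making this
choice is uniformly stable. Let $X$ be an infinite-dimensional complex Banach space, and
consider the finite rank operators on $X$ for which the infimum of the norms of the
generalized inverses is at most one. If generalized inverses can be chosen boundedly and
uniformly continuously on this set, then $X$ is a weak Hilbert space. If this can be done
merely on each bounded part of the set, then every $n$-dimensional subspace of $X$ is
Euclidean up to a power of $\log n$. A bounded Lipschitz choice exists exactly when $X$ is
isomorphic to a Hilbert space. For finite rank operators between infinite-dimensional spaces
$L_p$ and $L_q$, bounded uniformly continuous choices on all bounded parts exist if and only
if $1<p\le2\le q<\infty$.
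\end{abstract}

\section{Introduction}

Much of the perturbation theory of the Moore--Penrose inverse rests on Wedin's inequality
\cite{We}: for closed range operators between Hilbert spaces,
\begin{equation}\label{wedin}
\|A^+-B^+\|\le3\max\{\|A^+\|,\|B^+\|\}^2\,\|A-B\|.
\end{equation}
Many authors have looked for counterparts on Banach spaces. Chen and Xue \cite{ChX} studied
stable perturbations of an operator with a given generalized inverse. Du and Xue
\cite{DX1,DX2} allowed the range and kernel of the inverse to move in the gap metric, and
related results were obtained by Cao and Xue \cite{CX1} and by Boasso \cite{Bo}. Another line
of work gives up linearity and uses the metric generalized inverse \cite{CX2}. It is built
from metric projections, which are uniformly continuous on bounded sets in uniformly convex
spaces \cite{Pe}.

Throughout, $X$ and $Y$ are infinite-dimensional complex Banach spaces. For $A\in B(X,Y)$,
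the outer inverse $A^{(2)}_{T,S}$ is the operator $G\in B(Y,X)$, if there is one, with
$GAG=G$, $\ran G=T$ and $\ker G=S$. It is a \emph{generalized inverse} of $A$ if also $AGA=A$,
which means that $X=\ker A\dotplus T$ and $Y=\ran A\dotplus S$. For $A$ of finite rank, let
$\nu(A)$ be the infimum of the norms of its generalized inverses. On Hilbert spaces
$\nu(A)=\|A^+\|$.

The main theorem of \cite{DX1} shows that $B^{(2)}_{T',S'}$ is close to $A^{(2)}_{T,S}$,
provided that $B$ is close to $A$ and that $T',S'$ are close to $T,S$. It leaves open where
the subspaces come from. In a Hilbert space they are orthogonal complements, so each operator
determines its own, and this is why \eqref{wedin} needs no hypothesis on subspaces. We ask
whether a Banach space has any rule $A\mapsto(T,S)$ that does the same job. Put
\[
\F_\kappa=\{A\in B(X,Y):\ \rank A<\infty,\ \nu(A)\le1,\ \|A\|\le\kappa\},
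\qquad 1\le\kappa\le\infty .
\]
Up to scaling, these are the finite rank operators of condition number at most $\kappa$.
A \emph{selection} on $\F_\kappa$ assigns a generalized inverse $A^-$ to each $A\in\F_\kappa$.
We consider three properties of the pair $(X,Y)$.
\begin{enumerate}
\item[(U)] For each $\kappa<\infty$ there is a bounded, uniformly continuous selection on
$\F_\kappa$.
\item[(W)] There is a bounded, uniformly continuous selection on $\F_\infty$.
\item[(L)] For each $\kappa<\infty$ there is a bounded Lipschitz selection on $\F_\kappa$.
\end{enumerate}
Hilbert spaces have all three, by \eqref{wedin}. Property (U) is the weakest: it asks for an
error bound of any form, with any dependence on the condition number. Property (W) asks that
the bound not involve $\|A\|$, as in \eqref{wedin}. We say that $X$ has one of these
properties if $(X,X)$ does. Our main results are the following two theorems.

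\begin{theorem}\label{main}
Let $X$ be an infinite-dimensional complex Banach space.
\begin{enumerate}
\item[$(1)$] If $X$ has {\rm(U)}, there are $C,\gamma$ such that the Banach--Mazur distance
satisfies $d(E,\ell_2^n)\le C(\log n)^\gamma$ for every subspace $E\subset X$ of dimension
$n\ge2$.
\item[$(2)$] If $X$ has {\rm(W)}, then $X$ is a weak Hilbert space.
\item[$(3)$] $X$ has {\rm(L)} if and only if $\ell_2(X)$ has {\rm(U)}, if and only if $X$ is
isomorphic to a Hilbert space.
\end{enumerate}
\end{theorem}

Here $X$ is a weak Hilbert space, in the sense of Pisier \cite{P2}, if for some $C$ every
finite-dimensional $E\subset X$ has a subspace of dimension at least $(\dim E)/C$ that is
$C$-isomorphic to a Hilbert space and $C$-complemented in $X$.

\begin{theorem}\label{lebesgue}
Let $1\le p,q\le\infty$, and let $L_p$, $L_q$ be infinite-dimensional spaces over
$\sigma$-finite measures. The pair $(L_p,L_q)$ has {\rm(U)} if and only if
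$1<p\le2\le q<\infty$. In this range there are $c,\theta>0$ and a single selection on
$\F_\infty$ such that
\[
\|A^-\|\le c,\qquad\|A^--B^-\|\le c\,\kappa\,\|A-B\|^\theta
\qquad(A,B\in\F_\kappa,\ \kappa<\infty).
\]
\end{theorem}

By part (1) of Theorem \ref{main}, (U) fails for every space that contains the spaces
$\ell_p^n$ uniformly for some $p\ne2$. This includes $C[0,1]$ and the Lebesgue, Hardy,
Sobolev and Schatten spaces of exponent $p\ne2$. On these spaces the gap hypotheses of
\cite{DX1} cannot be met uniformly by any rule with bounded inverses
(Proposition \ref{gap}). The bounds for linear inverses on Banach spaces quoted above either
start from a fixed base operator or take the nearby subspaces as given. We know of no earlier
result showing that this is unavoidable. Parts (1) and (2) are necessary conditions only: we
do not decide whether (U) or (W) can hold in a space not isomorphic to a Hilbert space, such
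as the convexified Tsirelson space.

The assertion about (L) needs only rank one operators. It is a relative of the theorem that
$X$ is isomorphic to a Hilbert space when $X$ and $X^*$ have bump functions with Lipschitz
derivative \cite{DGZ}. The other negative results come from Lemma \ref{core}, which attaches
a well-conditioned operator to each vertex of a regular graph of large girth. The contrast
between the trees seen locally in such a graph and its large edge density is also behind
Willett's theorem \cite{Wi} on the failure of property A. To apply the lemma in a general
space we use random Euclidean subspaces, as in the work of Figiel and Tomczak-Jaegermann
\cite{FT}.

\section{Preliminaries}

For closed subspaces $M,M'$, let $\delta(M,M')=\sup\{\dist(x,M'):x\in M,\ \|x\|\le1\}$. The
gap is $\hat\delta(M,M')=\max\{\delta(M,M'),\delta(M',M)\}$.

\begin{proposition}\label{gap}
Let $\kappa<\infty$.
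\begin{enumerate}
\item[$(1)$] Operators in $\F_\infty$ at distance less than $1$ have the same rank, and
$\F_\kappa$ always has a bounded continuous selection.
\item[$(2)$] A bounded selection on $\F_\kappa$ is uniformly continuous if and only if
$\ran A^-$ and $\ker A^-$ are uniformly continuous functions of $A$ for the gap.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $G$ be a generalized inverse of $A$ with $\|G\|\|B-A\|<1$. Then
\begin{equation}\label{local}
(I+G(B-A))^{-1}G
\end{equation}
is an outer inverse of $B$ whose rank is $\rank A$ \cite[Lemma 3.4]{DX1}. Thus
$\rank B\ge\rank A$, and if the ranks agree, \eqref{local} is a generalized inverse of $B$.
The first claim follows by symmetry. A partition of unity glues the local choices
\eqref{local} into a bounded continuous map $B\mapsto G_B$ with $BG_BB=B$. Take
$B^-=G_BBG_B$.

(2) Let $A^-=A^{(2)}_{T,S}\neq0$ and $B^-=B^{(2)}_{T',S'}$. Put
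$\kappa_0=\|A\|\|A^-\|\ge1$, $\alpha=\hat\delta(T,T')$, $\beta=\hat\delta(S,S')$ and
$\eps=\|A^-\|\|B-A\|$. By \cite[Theorem 3.5]{DX1},
\[
\|B^--A^-\|\le\frac{(1+\kappa_0)(\alpha+\beta)+(1+\beta)\eps}
{1-(1+\kappa_0)\alpha-\kappa_0\beta-(1+\beta)\eps}\,\|A^-\|
\]
when $\alpha<(1+\kappa_0)^{-2}$, $\beta<(3+\kappa_0)^{-1}$ and
$\eps<2\kappa_0/((1+\kappa_0)(4+\kappa_0))$. This proves sufficiency. Conversely, compare
$x\in T$ with $B^-Ax\in T'$, and $y\in S$ with $y-BB^-y\in S'$. By symmetry this gives
$\alpha,\beta\le\kappa\|A^--B^-\|$.
\end{proof}

To treat kernels and ranges together, let $(Z,Z')$ stand for either $(X,X^*)$ or $(Y^*,Y)$,
and write $f(z)$ for the pairing of $f\in Z'$ and $z\in Z$. The letter $c$ denotes positive
constants that depend only on $X$ and $Y$ and may change from line to line. The letters $H$,
$H'$, $H_j$ denote finite-dimensional Hilbert spaces with fixed orthonormal bases and norm
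$|\cdot|$. Direct sums are $\ell_2$-sums. An operator $a:Z\to H$ is \emph{admissible} if its
coordinates belong to $Z'$, that is, if it is the transpose $u^t$ of some $u:H\to Z'$. Its
nuclear norm satisfies $|\tr(aw)|\le\|a\|_\nuc\|w\|$ for $w:H\to Z$. We write $[u_j]$ for the
row operator $(h_j)\mapsto\sum u_jh_j$, and regard vectors as operators on $\C$.

Gaussian vectors and matrices have independent standard complex Gaussian entries, and
$\eps_i$ are independent random signs. For an operator $u$ on $H$ and a Gaussian vector
$g\in H$, put
\[
\ell(u)=(\E\|ug\|^2)^{1/2},\qquad
s_j(u)=\min\{\|u(I-P)\|:P\text{ an orthogonal projection},\ \rank P<j\}.
\]
Then $\|u\|\le\ell(u)$, $\ell(uv)\le\ell(u)\|v\|$ and $|\tr(u^tw)|\le\ell(u)\ell(w)$. In
particular $\ell([t_ju_j])$ is a nondecreasing function of each $|t_j|$. Let $T_2(n)$ be the
least constant such that
\[
\ell([f_1,\dots,f_n])\le T_2(n)\Big(\sum\|f_i\|^2\Big)^{1/2}\qquad(f_i\in Z').
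\]
Thus $Z'$ has type 2 when $T_2$ is bounded. The space $Z$ has \emph{weak cotype 2} if
$\sqrt j\,s_j(w)\le c\,\ell(w)$ for all $j$ and all $w:H\to Z$. A space is \emph{B-convex}
unless for every $n$ its unit ball contains $f_1,\dots,f_n$ with $\|\sum\pm f_j\|\ge n/2$ for
all signs. B-convexity passes to duals and preduals. A B-convex space $X$ is a weak Hilbert
space if and only if $X$ and $X^*$ have weak cotype 2 \cite[Chapters 10--12]{P2}.

We collect the known facts on B-convex spaces that we need.

\begin{proposition}\label{facts}
Suppose that $X$ and $Y$ are B-convex.
\begin{enumerate}
\item[$(1)$] For each nonzero $u:H\to Z'$ there is $w:H\to Z$ with $\tr(u^tw)=1$ and
$\ell(u)\ell(w)\le c$.
\item[$(2)$] For $W=X$ or $Y$ and each $H$, there are $J:H\to W$ and $\pi:W\to H$ with
$\pi J=I$ and $\|J\|,\|\pi\|\le c$.
\item[$(3)$] There is $2\le q<\infty$ such that $s_j(u)\le c\,j^{-1/q}\ell(u)$ for all
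operators $u$ from any $H$ to $Z$ or $Z'$.
\item[$(4)$] Let $\xi_i$ be standard complex Gaussian variables that are independent of the
signs, but not necessarily of each other. Then
$\E\|\sum\eps_i\xi_iz_i\|^2\le c\,\ell([z_i])^2$ for $z_i\in Z$.
\end{enumerate}
\end{proposition}

Part (1) is Pisier's K-convexity theorem \cite{P1}, and (2) follows from it by \cite{FT}; see
\cite[Chapters 13 and 19]{DJT}. B-convex spaces have some finite cotype $q$. This gives (3),
because if $s_j(u)>0$ one can choose $j$ orthonormal vectors $e_i$ with $\|ue_i\|\ge s_j(u)$.
Part (4) is due to Maurey and Pisier \cite{MP}. It holds because the operator
$(t_i)\mapsto\sum\eps_it_iz_i$ from $\ell_\infty^n$ to the cotype $q$ space $L_2(Z)$ has
$(q+1)$-summing norm at most $c$ times its norm \cite[Chapter 11]{DJT}.

The next three lemmas use standard methods.

\begin{lemma}\label{net}
Let $\eta$ be a Gaussian vector or a vector of random signs. Let $\Theta_1,\dots,\Theta_M$ be
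operators from $\ell_2^d$ to a normed space that depend real-linearly on $\eta$. Suppose that
for each $i$ and each unit vector $h$ we have $\E\|\Theta_ih\|\le\mu$, and that the linear map
$\eta\mapsto\Theta_ih$ has norm at most $\sigma$. Then
$\E\max_i\|\Theta_i\|\le4\mu+c\,\sigma\sqrt{d+\log M}$.
\end{lemma}

\begin{proof}
The concentration inequalities in \cite[Lemma 3.1 and Theorem 4.7]{LT} give
$\mathbb P(\|\Theta_ih\|>2\mu+t)\le4e^{-t^2/8\sigma^2}$. Take the union bound over $i$ and
over a $\frac12$-net of the unit sphere with at most $5^{2d}$ points.
\end{proof}

The following is a block form of Chevet's inequality. A similar comparison is used in
\cite{vH}.

\begin{lemma}\label{chevet}
Let $\beta_1,\dots,\beta_V:\ell_2^n\to Z$ satisfy $\|[\beta_v]\|\le\sigma$ and
$\ell([t_v\beta_v])\le\mu|t|$ for all $t\in\C^V$. If $\Gamma_v$ are independent $n\times m$
Gaussian matrices, then $\E\|[\beta_v\Gamma_v]\|\le c\,(\mu+\sigma\sqrt{m+V})$.
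\end{lemma}

\begin{proof}
The norm is the supremum of $\sum_v\rho_v\re\langle\Gamma_vh_v,y_v\rangle$. Here $h_v,y_v$
are unit vectors, $\rho_v\ge0$, and $\rho_vy_v$ represents the functional
$t_v\,f\circ\beta_v$, for some $f$ with $\|f\|\le1$ and some $t\ge0$ with $|t|\le1$. By the
Cauchy--Schwarz inequality, $\sum\rho_v\le\sigma$. For unit vectors and $\rho\ge\rho'\ge0$,
\[
\|\rho\,yh^*-\rho'y'h'^*\|_\HS\le|\rho h-\rho'h'|+\rho'|y-y'|
\le|\rho h-\rho'h'|+|\rho y-\rho'y'| ,
\]
since $|\rho y-\rho'y'|^2=(\rho-\rho')^2+\rho\rho'|y-y'|^2$. So the increments of our process
are dominated by those of
$\sqrt2\sum_v\rho_v\re(\langle g_v,y_v\rangle+\langle g_v',h_v\rangle)$, where
$g_v\in\ell_2^n$ and $g_v'\in\ell_2^m$ are independent Gaussian vectors. The
Sudakov--Fernique inequality gives
\[
\E\|[\beta_v\Gamma_v]\|\le\sqrt2\,\E\sup_{|t|\le1}\Big\|\sum_vt_v\beta_vg_v\Big\|
+\sqrt2\,\sigma\,\E\max_v|g_v'|.
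\]
Lemma \ref{net} bounds the two expectations by $4\mu+c\sigma\sqrt V$ and
$c\sqrt{m+\log V}$.
\end{proof}

\begin{lemma}\label{cara}
Let $u=[f_1,\dots,f_M]$ with $f_i\in Z'$ and $\sum\|f_i\|^2=1$, and let $P$ be an orthogonal
projection of rank $d$ on $\ell_2^M$. Then $\ell(uP)\le T_2(d^2+1)$.
\end{lemma}

\begin{proof}
By continuity we may assume that all $f_i\ne0$. Put $p_i=Pe_i$. The vectors
$\theta\in\mathbb R_+^M$ with $\sum\theta_ip_ip_i^*=P$ and $\sum\theta_i\|f_i\|^2=1$ form a
polytope that contains $(1,\dots,1)$. Its vertices have at most $d^2+1$ nonzero coordinates.
The operator $u_\theta h=\sum\theta_i\langle h,p_i\rangle f_i$ is $[\sqrt{\theta_i}f_i]$
composed with a contraction, so $\ell(u_\theta)\le T_2(d^2+1)$ at each vertex. Finally,
$\ell(u_\theta)$ is convex in $\theta$, and $u_{(1,\dots,1)}=uP$.
\end{proof}

\section{Main results}

We first pass from generalized inverses to right inverses. Let $W=Y$ if $Z=X$, and $W=X$ if
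$Z=Y^*$. Let $J:H\to W$ and $\pi:W\to H$ satisfy $\pi J=I$ and $\|J\|,\|\pi\|\le c$. To an
admissible surjection $Q=u^t:Z\to H$ we attach
\begin{equation}\label{transfer}
A_Q=JQ\quad\text{if }Z=X,\qquad A_Q=u\pi\quad\text{if }Z=Y^*.
\end{equation}
The map $Q\mapsto A_Q\in B(X,Y)$ is linear, of norm at most $c$. A right inverse $R$ of $Q$
gives the generalized inverse $R\pi$, respectively $JR^t$, of $A_Q$, where $R^t:Y\to H$ is
the transpose. So $\nu(A_Q)\le c\|R\|$. Conversely, a generalized inverse $G$ of $A_Q$ gives
the right inverse $GJ$, respectively $(\pi G)^t$, of $Q$. Note also that a selection on
$\F_\kappa$ gives the selection $A\mapsto\lambda(\lambda A)^-$ on the operators with
$\nu(A)\le\lambda$ and $\|A\|\le\kappa/\lambda$.

\begin{lemma}\label{rankone}
If $(X,Y)$ has {\rm(U)}, then $X$ and $Y$ are B-convex. If it has {\rm(L)}, then $X^*$ and
$Y$ have type $2$.
\end{lemma}

\begin{proof}
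Take $H=\C$, so that $J$ and $\pi$ exist by the Hahn--Banach theorem. Under (U),
\eqref{transfer} yields a bounded map $f\mapsto z(f)\in Z$ on
$\{f\in Z':\frac12\le\|f\|\le1\}$ with $f(z(f))=1$, whose modulus of continuity $\omega$
tends to $0$ at $0$. Suppose that $\|f_j\|\le1$, and that
$f_\eps=\frac1n\sum_{j\le n}\eps_jf_j$ has norm at least $\frac12$ for all signs. Let
$\eps^{(j)}$ be $\eps$ with the $j$th sign reversed. Then
\[
1=\E f_\eps(z(f_\eps))
=\frac1{2n}\sum_j\E\,\eps_jf_j\big(z(f_\eps)-z(f_{\eps^{(j)}})\big)\le\tfrac12\omega(2/n).
\]
This fails for large $n$, so $Z'$ is B-convex.

Under (L) we may take $z$ Lipschitz. Then $\tilde z(f)=\|f\|z(f/\|f\|)$, $\tilde z(0)=0$, is
Lipschitz on $Z'$, say with constant $\Lambda$, and $f(\tilde z(f))=\|f\|^2$. The same
computation gives $\E\|\sum\eps_jf_j\|^2\le\Lambda\sum\|f_j\|^2$ for all $f_j\in Z'$.
\end{proof}

Hence Proposition \ref{facts} is available whenever (U) holds.

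\begin{lemma}\label{right}
Assume {\rm(U)}. For each $\lambda\ge1$ there are $C_0$ and a nondecreasing function $\omega$
with $\omega(0+)=0$ such that the following holds for all $H,H'$. Let $Q_o:Z\oplus H'\to H$
be finitely many operators, admissible on $Z$. Suppose that $\|Q_o\|\le\lambda$ and that each
$Q_o$ has a right inverse of norm at most $\lambda$. Then there are right inverses $R_o$ with
\[
\|R_o\|\le C_0,\qquad\|R_o-R_{o'}\|\le\omega(\|Q_o-Q_{o'}\|).
\]
Under {\rm(W)}, the hypothesis $\|Q_o\|\le\lambda$ can be omitted.
\end{lemma}

\begin{proof}
For $H'=\{0\}$, use \eqref{transfer} and Proposition \ref{facts}(2). In general, write
$Q_o=[Q_o',Q_o'']$, and let $R_o':H\to Z$ and $R_o'':H\to H'$ be the components of the given
right inverse. Proposition \ref{facts}(2), transposed if $Z=Y^*$, gives $J_0:\ell_2^M\to Z$
and an admissible $\pi_0:Z\to\ell_2^M$, of norms at most $c$, with $\pi_0J_0=I$. For $M$
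large, we can identify $H'$ with a subspace of $\ell_2^M$ that lies in every $\ker Q_o'J_0$
and is orthogonal to every $\ran\pi_0R_o'$. Put $J_1=J_0|_{H'}$ and $\pi_1=P_{H'}\pi_0$. Then
$Q_o'+Q_o''\pi_1:Z\to H$ has the right inverse $R_o'+J_1R_o''$. The first case, with
$c\lambda$ in place of $\lambda$, gives right inverses $\tilde R_o$ of these operators. Take
$R_oh=(\tilde R_oh,\pi_1\tilde R_oh)$.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{core}
Assume {\rm(U)}. For each $\lambda\ge1$ there are an integer $k\ge3$ and a constant $C$ with
the following property. Let $N\ge3$, $m\ge1$ and $V=N^k$. For $v\le V$ and $i\le N$, let
$a_{vi}:Z\to\ell_2^m$ be admissible and let $b_{vi}:\ell_2^m\to Z$. Let $a_v$ be the column
$(a_{vi})_i$, let $a$ be the column of all the $a_{vi}$, and let $b=[b_{vi}]$. Suppose that
\begin{enumerate}
\item[{\rm(a)}] $\|ab-I\|_\HS^2\le m/(32VN)$;
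\item[{\rm(b)}] $\|[b_{v,i(v)}]_v\|\le\lambda$ for every map
$i:\{1,\dots,V\}\to\{1,\dots,N\}$;
\item[{\rm(c)}] $\|a\|\le\lambda$.
\end{enumerate}
Then
\begin{equation}\label{nuclear}
\frac1V\sum_v\|a_v\|_\nuc\ge\frac{Nm}{C}.
\end{equation}
Under {\rm(W)}, hypothesis {\rm(c)} can be omitted.
\end{lemma}

\begin{proof}
Take $C_0$ and $\omega$ from Lemma \ref{right}, with $15\lambda$ in place of $\lambda$.
Choose an integer $K\ge1$ with $\omega(1/K)\le\frac12$, and put $k=2K+1$ and $C=8C_0$.

\emph{Step 1: reductions.} By (a), at most $m/(2VN)$ singular values of $ab-I$ exceed
$\frac14$. Each of the corresponding right singular vectors has $VN$ components in
$\ell_2^m$. The orthogonal complement $M\subset\ell_2^m$ of all these components has
dimension at least $m/2$. Replace $a_{vi}$ by $P_Ma_{vi}$ and $b_{vi}$ by $b_{vi}|_M$. This
preserves (b) and (c), does not increase $\|a_v\|_\nuc$, and gives $\|ab-I\|\le\frac14$.

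By the Erd\H os--Sachs theorem \cite{ES}, there is an $N$-regular graph of girth at least $k$
with $V'\le4\sum_{j=1}^{k-2}(N-1)^j\le V$ vertices. Identify its vertices with the $V'$
indices $v$ for which $\|a_v\|_\nuc$ is smallest, and discard the other indices. It is enough
to bound the average over the remaining ones. Number the edges at each vertex from $1$ to
$N$, so that $a_{ve}$ and $b_{ve}$ are indexed by the incident pairs $(v,e)$.

\emph{Step 2: the operators.} Let $H=\bigoplus_eM$ and $H'=\bigoplus_{(v,e)}M$. Define
$\Sigma:H'\to H$ by $(\Sigma x)_e=x_{ve}+x_{we}$ for $e=vw$, so that $\|\Sigma\|=\sqrt2$. For
a vertex $o$, let $d(o,e)$ be the distance from $o$ to the nearer end of $e$. Let $D_o:H\to H$
multiply the component $e$ by $\min\{1,d(o,e)/K\}$. Put
\[
Q_o:Z\oplus H'\oplus H\to H\oplus H',\qquad Q_o(z,x,h)=(\Sigma x+D_oh,\ x-az).
\]
Then $\|Q_o\|\le3+\|a\|$, and $\|Q_v-Q_w\|\le1/K$ when $v$ and $w$ are adjacent.

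Call $e$ \emph{near} if $d(o,e)<K$. Since the girth exceeds $2K$, the near edges form a tree
rooted at $o$. Send each near edge $e$ to its end $v(e)$ farther from $o$. This map is
injective. Let $\Pi:H\to H'$ move each near component $h_e$ to the position $(v(e),e)$ and
annihilate the other components. Then $P=\Sigma\Pi$ is the projection onto the near
components, $D_o(I-P)=I-P$, and $\|b\Pi\|\le\lambda$ by (b). The operator
\[
Rh=(b\Pi h,\ ab\Pi h,\ (I-P)h)
\]
has norm at most $\lambda+3$. It satisfies $Q_oRh=(Uh,0)$, where $U=I+\Sigma(ab-I)\Pi$ and
$\|U-I\|\le\frac12$. Therefore
\[
(h,x)\mapsto RU^{-1}(h-\Sigma x)+(0,x,0)
\]
is a right inverse of $Q_o$, of norm at most $2\sqrt3(\lambda+3)+1\le15\lambda$. Hypothesis
(c) is needed only to ensure that $\|Q_o\|\le15\lambda$.

\emph{Step 3: counting edges.} Let $R_o$ be the right inverses given by Lemma \ref{right}.
The equation $Q_oR_o(h,0)=(h,0)$ shows that $R_o(h,0)=(F_oh,\,aF_oh,\,F_o'h)$, with
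$F_o:H\to Z$ and $\Sigma aF_o+D_oF_o'=I$. We have $\|F_o\|\le C_0$, and
$\|aF_v-aF_w\|\le\frac12$ for adjacent $v,w$.

Let $e=vw$, and let $\iota_e:M\to H$ be the inclusion of the component $e$. Since $D_v$
vanishes on that component, $(a_{ve}+a_{we})F_v\iota_e=I_M$. Replacing $F_v$ by $F_w$ in the
second summand changes this operator by at most $\frac12$ in norm. Hence
\[
\re\tr(a_{ve}F_v\iota_e)+\re\tr(a_{we}F_w\iota_e)\ge\tfrac12\dim M\ge m/4.
\]
Sum over the $V'N/2$ edges and collect the terms at each vertex. As $[\iota_e]_{e\ni v}$ is
an isometry,
\[
\frac{V'Nm}8\le\sum_v\re\tr\big(a_vF_v[\iota_e]_{e\ni v}\big)
\le C_0\sum_v\|a_v\|_\nuc .\qedhere
\]
\end{proof}

\begin{example}
Let $2<p<\infty$, and give the cyclic group $\mathbb Z_N$ its uniform probability measure. In
$L_p(\mathbb Z_N;\ell_2^V)$ take $m=1$ and $b_{vi}=\chi_i\otimes e_v$, where the $\chi_i$ are
the characters, and let $a_{vi}$ be the biorthogonal functionals. Then (a)--(c) hold with
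$\lambda=1$. Expanding in point masses gives $\|a_v\|_\nuc\le N^{1/2+1/p}$, which violates
\eqref{nuclear} for large $N$. These spaces are uniformly isomorphic to uniformly
complemented subspaces of $\ell_p$, so $\ell_p$ fails (U).
\end{example}

We now imitate this example in an arbitrary space.

\begin{lemma}\label{thin}
Assume {\rm(U)}. There are $C_1$ and $r$ such that, whenever $n\ge2$ and the operators
$u_j:H_j\to Z'$ $(j\le n)$ satisfy $\ell(u_j)\le1$ and $\|u_j\|\le n^{-r}$, we have
$\ell([t_ju_j])\le C_1|t|$ for all $t\in\C^n$.
\end{lemma}

\begin{proof}
The exponent $r\ge2$ is chosen at the end, and no constant $c$ depends on it. Let
$\tau=\max_{|t|=1}\ell([t_ju_j])$. Since $\tau\le\sqrt n$, we may assume that $n$ is large.
We may also assume that $\tau\ge1$.

\emph{Step 1: a dual system.} Let $t$ attain the maximum, and list each $u_j/\tau$ exactly
$\lceil n|t_j|^2\rceil$ times. Denote the new list, which has at most $2n$ terms, again by
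$(u_j)$, and put $u=[u_j]$. The coefficients of independent copies of a Gaussian vector
combine in the $\ell_2$ norm. Therefore
\begin{equation}\label{list}
\ell(u_j)\le1/\tau,\qquad\ell([x_ju_j])\le|x|\ \text{ for all }x,\qquad\ell(u)\ge\sqrt n .
\end{equation}
Proposition \ref{facts}(1) gives $w$ with $\tr(u^tw)=2n$ and $\ell(w)\le c\sqrt n$. By
Proposition \ref{facts}(3), there is an orthogonal projection $P$ of rank at most $n^{r/2}$
with $\|w(I-P)\|\le c\,n^{1/2-r/(2q)}$. For large $n$,
\[
|\tr(u^twP)|\le n^{r/2}\|u\|\|w\|\le c\,n^{1-r/2}\le n.
\]
So we can replace $w$ by a multiple of $w(I-P)$, with a factor of modulus at most one, in
such a way that $\tr(u^tw)=n$.

Write $w=[w_j]$ and $d_j=\tr(u_j^tw_j)$. Then $\sum d_j=n$. By \eqref{list},
$|\sum x_jd_j|\le|x|\,\ell(w)$ for all $x$, so $\sum|d_j|^2\le cn$. The terms with
$|d_j|<\frac14$ contribute at most $n/2$ to $\sum|d_j|$. By the Cauchy--Schwarz inequality,
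the number $N$ of the other terms satisfies $n/c\le N\le2n$. Keep only these, and divide
$w_j$ by $d_j$. The first two inequalities in \eqref{list} still hold, and
\[
\tr(u_j^tw_j)=1,\qquad\ell([w_j])\le c\sqrt N,\qquad
\|u_j\|,\|w_j\|\le\sigma:=c\,n^{1/2-r/(2q)}.
\]

\emph{Step 2: sampling.} Let $V=N^k$, with $k$ still to be chosen. Take independent Gaussian
vectors $g_{vj}\in H_j$ for $v\le V$ and $j\le N$. Let $(U_{ij})$ be the unitary Fourier
matrix of order $N$, so that $|U_{ij}|=N^{-1/2}$. With $m=1$, put
\[
f_{vj}=u_j\bar g_{vj},\quad z_{vj}=w_jg_{vj},\qquad
a_{vi}=\sum_jU_{ij}f_{vj},\quad b_{vi}=\sum_j\bar U_{ij}z_{vj}.
\]
For a unit vector $(h_{vj})$, the vector $\sum h_{vj}f_{vj}$ has the law of
$\sum_jx_ju_jg_{1j}$, where $x_j^2=\sum_v|h_{vj}|^2$. Its expected norm is thus at most $1$.
For a unit vector $(h_v)$ and any map $i(\cdot)$, the vector $\sum_vh_vb_{v,i(v)}$ has the
law of $N^{-1/2}\sum_jw_jg_{1j}$. Its expected norm is thus at most $c$. As real-linear
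functions of $(g_{vj})$, both vectors have norm at most $\sigma$. There are $N^V$ maps
$i(\cdot)$, so Lemma \ref{net} gives
\begin{equation}\label{e12}
\E\|a\|\le4+c\sigma\sqrt{VN},\qquad
\E\max_{i(\cdot)}\|[b_{v,i(v)}]_v\|\le c+c\sigma\sqrt{VN}.
\end{equation}
The matrix $ab$ is unitarily equivalent to the matrix with entries
$f_{vj}(z_{v'j'})=\langle u_j^tw_{j'}g_{v'j'},g_{vj}\rangle$. Such an entry has mean
$\delta_{vv'}\delta_{jj'}$ and variance
$\|u_j^tw_{j'}\|_\HS^2\le\sigma^2\ell(w_{j'})^2\le c\sigma^2N$. Also
$\|a_v\|_\nuc\le\sum_j\|f_{vj}\|$. Hence
\begin{equation}\label{e34}
\E\|ab-I\|_\HS^2\le c\,\sigma^2V^2N^3,\qquad\E\,\frac1V\sum_v\|a_v\|_\nuc\le\frac N\tau .
\end{equation}

\emph{Step 3: the constants.} If $\sigma\sqrt{VN}\le1$, both bounds in \eqref{e12} are at
most a constant $c_0\ge1$ that depends on neither $k$ nor $r$. Take $k$ and $C$ from Lemma
\ref{core} with $\lambda=5c_0$. Since $N\le2n$, we can now fix $r$ so that, for all large
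$n$, we have $\sigma\sqrt{VN}\le1$ and the first bound in \eqref{e34} is at most
$1/(160VN)$. By Markov's inequality, there is an outcome for which each of the four
quantities in \eqref{e12} and \eqref{e34} is at most five times its bound. Lemma \ref{core}
gives $N/C\le5N/\tau$, that is, $\tau\le5C$.
\end{proof}

\begin{theorem}\label{polylog}
If $(X,Y)$ has {\rm(U)}, there is $\gamma>0$ such that $T_2(n)\le c(\log n)^\gamma$ for all
$n\ge2$, both in $X^*$ and in $Y$.
\end{theorem}

\begin{proof}
Let $n\ge2$, and take $nL$ nonzero vectors $f_i\in Z'$ with $\sum\|f_i\|^2=1$. Split them
into $n$ groups of size $L$, so that $u=[f_i]=[u_1,\dots,u_n]$ and
$\sum_j\ell(u_j)^2\le T_2(L)^2$. By Proposition \ref{facts}(3), there is an integer
$\rho\ge1$, depending only on $r$ and the spaces, for which we can find orthogonal
projections $P_j$ with
\[
\rank P_j<n^\rho,\qquad\|u_j(I-P_j)\|\le n^{-r}\ell(u_j).
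\]
Let $P=\bigoplus P_j$. Lemma \ref{thin}, applied to the operators $u_j(I-P_j)/\ell(u_j)$,
gives $\ell(u(I-P))\le C_1T_2(L)$. Lemma \ref{cara} gives $\ell(uP)\le T_2(n^s)$, where
$s=2\rho+2$. Therefore
\[
T_2(nL)\le(C_1+1)\,T_2(L)\qquad\text{whenever }L\ge n^s .
\]
For $j\ge s$, take $L=2^j$ and $n=2^{\lfloor j/s\rfloor}$. Passing from $j$ to
$j+\lfloor j/s\rfloor\ge(1+\frac1{2s})j$ thus multiplies $T_2(2^j)$ by at most $C_1+1$. Since
$T_2$ is nondecreasing, iteration gives $T_2(2^j)\le c\,j^\gamma$, with
$\gamma=\log(C_1+1)/\log(1+\frac1{2s})$.
\end{proof}

Under (W) we apply Lemma \ref{core} a second time, now with $m$ large. The size of the graph
then depends only on the extent to which weak cotype 2 fails, and not on the dimension in
which it fails.

\begin{theorem}\label{weak}
If $(X,Y)$ has {\rm(W)}, then $X$ and $Y^*$ have weak cotype $2$.
\end{theorem}

\begin{proof}
Suppose that $Z$ does not have weak cotype 2. Then
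\[
D=\sup\{\sqrt j\,s_j(w)/\ell(w):\ j\le j_0,\ 0\ne w:H\to Z,\ \dim H<\infty\}\le\sqrt{j_0}
\]
is as large as we please for large $j_0$.

\emph{Step 1: an almost extremal operator.} Choose $j\le j_0$ and $w$ with $\ell(w)=\sqrt j$
and $s_j(w)\ge D/2$, and put $d=\lceil j/2\rceil$. Since $s_d(w)\le2D$, the operator $w$ has
norm at most $2D$ on a subspace of codimension less than $d$. As $2d-2<j$, we can
successively choose orthonormal vectors $e_1,\dots,e_d$ in that subspace such that
$z_i=we_i$ has norm at least $D/2$. Pick $f_i\in Z'$ with $f_i(z_i)=1$ and $\|f_i\|\le3/D$.
Then
\begin{equation}\label{system}
\|[z_i]\|\le2D,\qquad\ell([z_i])\le\sqrt{2d},\qquad\sum_{i'}|f_i(z_{i'})|^2\le36 .
\end{equation}
From $d\le\ell([f_i])\,\ell([z_i])$ we get $D\le5T_2(d)$. By Theorem \ref{polylog}, $d$
therefore exceeds any fixed power of $D$ when $D$ is large.

Fix an absolute constant $c_*\ge1$ with the following standard property. For $n'\le n/c_*$,
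the singular values of an $n\times n'$ Gaussian matrix lie in $[\frac12\sqrt n,2\sqrt n]$
with probability at least $1-2e^{-n/c_*}$. For an integer $k\ge3$ to be chosen, put
\[
N=\lceil D^2\rceil,\quad V=N^k,\quad L=V^6,\quad n=\lfloor d/L\rfloor,\quad
m=\lfloor n/(c_*N)\rfloor .
\]
If $D$ is large enough in terms of $k$, then
\begin{equation}\label{sizes}
d\le2nL,\qquad VN\le m,\qquad D^2m\le n\le2c_*Nm .
\end{equation}
No constant $c$ below depends on $k$ or $D$.

\emph{Step 2: splitting into $V$ blocks.} Keep $nL$ of the indices, and label them $(j,l)$
with $j\le n$ and $l\le L$. Let $\zeta$ be a primitive $L$th root of unity. For $v\le V$,
define $\beta_v:\ell_2^n\to Z$ and $\alpha_v:Z\to\ell_2^n$ by
\[
\beta_ve_j=L^{-1/2}\sum_l\eps_{jl}\zeta^{vl}z_{jl},\qquad
(\alpha_vz)_j=L^{-1/2}\sum_l\eps_{jl}\zeta^{-vl}f_{jl}(z).
\]
Let $\beta=[\beta_v]$, let $\alpha$ be the column $(\alpha_v)$, and let
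$\mu=\sup_{|t|=1}\ell([t_v\beta_v])$. Since $V\le L$, the operator $\beta$ is $[z_{jl}]$
composed with an isometry, so $\|\beta\|\le2D$. We claim that
\begin{equation}\label{three}
\E\|\alpha\beta-I\|_\HS^2\le\frac{72V^2n}L,\qquad
\E\,\frac1V\sum_v\|\alpha_v\|_\nuc\le\frac{c\,n\,T_2(L)}D,\qquad\E\mu\le c\sqrt n .
\end{equation}

The entry of $\alpha\beta$ in position $((v,j),(v',j'))$ is
\[
\frac1L\sum_{l,l'}\eps_{jl}\eps_{j'l'}\zeta^{v'l'-vl}f_{jl}(z_{j'l'}).
\]
The terms with $(j,l)=(j',l')$ add up to $\delta_{vv'}\delta_{jj'}$. The rest has second
moment at most $2L^{-2}\sum_{l,l'}|f_{jl}(z_{j'l'})|^2$. Summing and using \eqref{system}
gives the first estimate. The second holds because Rademacher averages are dominated by
Gaussian ones, so that each coordinate of $\alpha_v$ has expected norm at most $cT_2(L)/D$.

For the third, let $g_v\in\ell_2^n$ be independent Gaussian vectors. Then $\mu$ is the norm
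of the operator from $\ell_2^V$ to $L_2(Z)$ given by
\[
t\mapsto\sum_vt_v\beta_vg_v=L^{-1/2}\sum_{j,l}\eps_{jl}\xi_{jl}z_{jl},\qquad
\xi_{jl}=\sum_vt_v\zeta^{vl}g_{vj}.
\]
For $|t|=1$, each $\xi_{jl}$ is a standard Gaussian variable. By Proposition \ref{facts}(4),
the norm of the image of $t$ has mean at most $c\sqrt{d/L}\le c\sqrt n$. As a linear function
of $(\eps_{jl})$, that image has norm at most $2D$, by \eqref{system}. Lemma \ref{net} and
\eqref{sizes} give $\E\mu\le c\sqrt n+cD\sqrt V\le c\sqrt n$. This proves \eqref{three}. Fix
signs for which each of the three quantities is at most four times its bound.

\emph{Step 3: splitting each block into $N$ pieces.} Let $\Gamma_{vi}$, for $v\le V$ and
$i\le N$, be independent $n\times m$ Gaussian matrices. Put
\[
\Gamma_v=n^{-1/2}[\Gamma_{v1},\dots,\Gamma_{vN}],\qquad b_{vi}=n^{-1/2}\beta_v\Gamma_{vi}.
\]
For each map $i(\cdot)$, Lemma \ref{chevet} and \eqref{sizes} give
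\[
\E\|[b_{v,i(v)}]_v\|\le c\,n^{-1/2}\big(\sqrt n+D\sqrt{m+V}\big)\le c .
\]
As a linear function of the Gaussian entries, the operator $[b_{v,i(v)}]_v$ has norm at most
$2Dn^{-1/2}$. Apply Lemma \ref{net} with a one-dimensional domain, regarding these $N^V$
operators as vectors. We get
\[
\E\max_{i(\cdot)}\|[b_{v,i(v)}]_v\|\le c+cD\sqrt{VN/n}\le c_1,
\]
where $c_1\ge1$ depends on neither $k$ nor $D$. We now let $k$ and $C$ be given by the (W)
case of Lemma \ref{core}, with $\lambda=3c_1$. Since $V\le n$, for large $D$ there is an
outcome for which (b) holds and all singular values of all the $\Gamma_v$ lie in
$[\frac12,2]$.

Put $a_v=\Gamma_v^+\alpha_v$. Then
$ab-I=(\bigoplus\Gamma_v^+)(\alpha\beta-I)(\bigoplus\Gamma_v)$, so for large $D$
\[
\|ab-I\|_\HS^2\le c\,V^2n/L\le c\,Nm/V^4\le m/(32VN).
\]
Thus (a) holds as well, and \eqref{nuclear} gives $Nm/C\le c\,nT_2(L)/D$. By \eqref{sizes}
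and Theorem \ref{polylog},
\[
D\le c\,C\,T_2(N^{6k})\le c\,C\,(k\log D)^\gamma .
\]
Since $k$ and $C$ do not depend on $D$, this is false for large $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(1) By Kwapie\'n's theorem \cite{Kw}, $d(E,\ell_2^n)$ is at most the product of the Gaussian
type 2 and cotype 2 constants of $E$. Up to an absolute factor, both can be computed with $n$
vectors \cite{TJ}. The cotype 2 constant of $X$ for $n$ vectors is at most the type 2
constant of $X^*$ for $n$ vectors. Now apply Theorem \ref{polylog} with $Y=X$.

(2) The space $X$ is B-convex by Lemma \ref{rankone}, and $X$ and $X^*$ have weak cotype 2 by
Theorem \ref{weak}.

(3) Our three properties do not change under equivalent renorming. So if $X$ is isomorphic to
a Hilbert space, \eqref{wedin} shows that $X$ and $\ell_2(X)$ have all of them. For the
converses it suffices, by Kwapie\'n's theorem, to show that $X$ and $X^*$ have type 2. Under
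(L) this is Lemma \ref{rankone}.

Suppose that $\ell_2(X)$ has (U), and let $x_1,\dots,x_n\in X$ be unit vectors. Define
$u_j:\ell_2^M\to\ell_2(X)$ by $u_jh=M^{-1/2}(h_1x_j,\dots,h_Mx_j,0,\dots)$. Then
$\ell(u_j)=1$, $\|u_j\|=M^{-1/2}$ and $\ell([t_ju_j])=\ell([t_jx_j])$. For large $M$, Lemma
\ref{thin} gives $\ell([t_jx_j])\le C_1|t|$, so $X$ has type 2. The same argument in
$\ell_2(X)^*=\ell_2(X^*)$ applies to $X^*$.
\end{proof}

We turn to the positive result. The selection will be a weighted Moore--Penrose inverse whose
weights solve a convex minimization problem.

\begin{proof}[Proof of Theorem \ref{lebesgue}]
Outside the stated range, $L_p^*$ or $L_q$ contains the spaces $\ell_s^n$ uniformly for some
$s<2$. Then (U) fails by Theorem \ref{polylog}.

Let $1<p\le2\le q<\infty$. Let $\Phi$ be the real space $L_{p/(2-p)}$ over the measure of
$L_p$, and let $\Psi$ be the real space $L_{q/(q-2)}$ over the measure of $L_q$. If $p=2$ or
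$q=2$, replace the corresponding space by the real constants. Then $\Phi\oplus\Psi$ is
uniformly convex, with a modulus of some power type $s<\infty$. For $w=(\phi,\psi)\ge0$ in
this space, the multiplication operators $\sqrt\phi:L_2\to L_p$ and $\sqrt\psi:L_q\to L_2$
have norms at most $\|\phi\|^{1/2}$ and $\|\psi\|^{1/2}$. For $A\in\F_\infty$ of rank
$r\ge1$, put
\[
A_w=\sqrt\psi\,A\sqrt\phi,\qquad\mathcal C(A)=\{w\ge0:\ s_r(A_w)\ge1\},
\]
where $s_r$ is the $r$th singular value.

The set $\mathcal C(A)$ is closed and convex. To see this, factor $A=A_2A_1$ through $\C^r$.
The matrices $M_\phi=(A_1\sqrt\phi)(A_1\sqrt\phi)^*$ and
$M_\psi'=(\sqrt\psi A_2)^*(\sqrt\psi A_2)$ are linear and continuous in $\phi$ and $\psi$.
The number $s_r(A_w)^2$ is the least eigenvalue of $M_\phi M_\psi'$. It is at least $1$
exactly when
\[
\begin{pmatrix}M_\phi&I\\ I&M_\psi'\end{pmatrix}\ge0 .
\]

Next, $\mathcal C(A)$ has a point of norm at most $c$. By Maurey's factorization theorem
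(\cite{Ma}; see also \cite{De}), every $G:L_q\to L_p$ can be written as
$G=\sqrt\phi\,G_0\sqrt\psi$, where $G_0$ is a contraction between the $L_2$ spaces and
$\|\phi\|,\|\psi\|\le c\|G\|$. Apply this to a generalized inverse $G$ of $A$ with
$\|G\|\le2$. Then $A_wG_0A_w=A_w$, so $\|A_w^+\|\le1$. Moreover $A=AGAGA$ factors through
$A_w$, so $\rank A_w=r$. Hence $w\in\mathcal C(A)$.

Let $w(A)=(\phi,\psi)$ be the point of least norm in $\mathcal C(A)$. Define $0^-=0$ and
\[
A^-=\sqrt\phi\,(A_{w(A)})^+\sqrt\psi .
\]
Then $\|A^-\|\le c$ and $A^-AA^-=A^-$. Since $\sqrt\psi AA^-A\sqrt\phi=A_{w(A)}$, the
idempotent $AA^-$ has rank $r$. Thus $AA^-A=A$.

Let $A,B\in\F_\kappa$ and $\delta=\|A-B\|$. As the selection is bounded, we may assume that
$\delta$ is smaller than a fixed constant. By Proposition \ref{gap}(1) the ranks then agree,
and we may assume that they equal $r\ge1$. We have $s_r(B_{w(A)})\ge1-c\delta$, so
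$w'=w(A)/(1-c\delta)$ lies in $\mathcal C(B)$. Exchanging $A$ and $B$ gives
$\|w(A)\|\le\|w(B)\|+c\delta$, and hence $\|w'\|\le\|w(B)\|+c\delta$. The midpoint of $w'$
and $w(B)$ lies in $\mathcal C(B)$, so its norm is at least $\|w(B)\|$. Uniform convexity now
gives
\[
\|w(A)-w(B)\|\le c\,\delta^{1/s}.
\]
Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, the multiplication operators attached to $A$ and
$B$ differ by at most $c\delta^\theta$, where $\theta=1/(2s)$. Therefore
$\|A_{w(A)}-B_{w(B)}\|\le c\kappa\delta^\theta$. The Moore--Penrose inverses of these two
operators are contractions, so \eqref{wedin} gives $\|A^--B^-\|\le c\kappa\delta^\theta$.
\end{proof}

Finally, the obstruction can be stated for matrices.

\begin{corollary}
Let $1<p<\infty$ and $p\ne2$. There is $\kappa<\infty$ for which the sets $\F_\kappa$ of
$n\times n$ matrices, with the operator norm of $\ell_p^n$, have no selections with a common
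bound and a common modulus of uniform continuity for all $n$.
\end{corollary}

\begin{proof}
Suppose that such selections exist for every $\kappa$. Let $A\in\F_\kappa$ act on $\ell_p$,
and put $A_n=P_nAP_n$, where $P_n$ is the $n$th coordinate projection. Then $A_n\to A$ in
norm. Since $\rank A_n\le\rank A$, compressing \eqref{local} shows that $\nu(A_n)\le2$ on
$\ell_p^n$ for large $n$. Use the selections on $\F_{2\kappa}$, and let $G_A$ be the weak
operator limit of $2(2A_n)^-P_n$ along a fixed free ultrafilter. Then $AG_AA=A$, and
$A\mapsto G_A$ is bounded and uniformly continuous. The selections $A\mapsto G_AAG_A$ show
that $\ell_p$ has (U), which contradicts Theorem \ref{lebesgue}.
\end{proof}

\end{document}
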